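# Line Knowledge for Voltage Regulation and Current Sharing on a DC Bus: Lower Bounds and Matching Distributed Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a series-hybrid-electric aircraft, several sources feed one DC bus through lines of uncertain resistance and inductance. Syed et al. recently obtained local voltage regulation and current sharing for this network, using a known interval for every inductance. We determine how much of this information is needed by two classes of finite-dimensional, time-invariant controllers, when the bus capacitance and the load are unknown. For interval uncertainty, a linear controller exists if and only if every inductance has a known upper bound, or one line has known upper bounds on both its inductance and its resistance. For resistances in any nonempty open set, a continuously differentiable controller with a unique, locally exponentially stable closed-loop equilibrium exists if and only if the parallel inductance of the lines has a known upper bound. Thus, for arbitrary resistances, linear control needs $n$ inductance bounds, while resistance estimation allows local regulation with one. The lower bounds cover centralized controllers of any order, and the matching controllers are distributed. We also prove a sharp lower bound on the integrated voltage error after a small load step.

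## I. Introduction

### A. Motivation

The propulsion bus of a series-hybrid-electric aircraft must hold its voltage while dividing the load among the sources in prescribed proportions. The cable parameters are seldom known accurately, so designs that require little line data are of interest.

Syed, Machado, Würfel, Hanli and Schiffer [1] allow arbitrary positive resistances, which they estimate online. They replace the exact inductances required in [2] by intervals, and prove local convergence under the gain conditions

$$T_{\varphi,i}>L_i^{\max}-L_i^{\min},\qquad i=1,\dots,n. \tag{1}$$

We ask which of these data the control problem itself requires, and what resistance estimation achieves that linear feedback cannot.

### B. Literature Review

The linear controller of [3] presumes negligible or known source resistances. The integral controllers of [4], [5] tolerate resistive drops, under gain inequalities that involve the inductance of each unit. For lossless parallel converters with known inductances, [6] reduces voltage regulation to a single converter whose inductance is the parallel combination. Online resistance estimation is used in [1], [2], [7].

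The centralized backstepping design of [8] estimates all circuit parameters and reports asymptotic convergence without bounds on them. Like [1], it has a continuum of equilibria. We consider instead a unique, exponentially stable equilibrium, since small persistent perturbations then cause only small deviations of the whole state [9, Ch. 9]. The works above give sufficient conditions for particular controllers. We know of no necessary and sufficient condition on the line data.

Several of our tools are classical. Proposition 2 uses the internal model principle [10], and Proposition 1 uses the slit-plane mapping of gain-margin theory [11]. Proposition 3 is a multi-source electrical counterpart of the limits on inertia reduction by force feedback [12], [13]. Necessary conditions obtained by linearizing an adaptive controller go back to [14]. Our main controller borrows from disturbance observers [15], from velocity implementations of gain scheduling [16], and from the resistance compensation in [1].

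### C. Contributions

Controllers are finite-dimensional and time-invariant. The resistances range over an open set. The capacitance and load parameters are arbitrary positive numbers unless stated otherwise.

- **Classification for linear controllers.** For interval uncertainty, a linear controller exists exactly when all inductances are bounded, or when one line has bounded inductance and resistance. With the unrestricted resistances of [1], none of the $n$ upper bounds can be dropped.

- **Classification for exponential regulation.** A $C^1$ controller with a unique, locally exponentially stable equilibrium exists exactly when the parallel inductance is bounded. Our distributed controller uses this one number in place of the $n$ intervals of [1]. It identifies all resistances and need not know which line has small inductance. Its convergence is local, as in [1].

- **A sharp bound on the integrated voltage error.** In both classes, the small-signal voltage error integrated over a unit load step, $\Lambda$, satisfies $\Lambda\sum_i b_i/L_i\ge1$. Here $b_i=1-\partial u_i/\partial V$ measures the direct feedback from the bus voltage to source $i$. For identical sources, this inequality explains the constant in (1).

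### D. Organization of the Paper

Sections II and III describe the system and the problem. Section IV proves the lower bounds, and Section V constructs the controllers. Section VI gives examples that delimit the results. Section VII concludes.

### E. Notation

We write $\mathbf 1$ for the all-ones vector, $\mathbb I$ for the identity, $\|\cdot\|$ for the Euclidean norm, $\bar z$ for the complex conjugate and $x^{\mathsf H}$ for the conjugate transpose. A diagonal matrix is identified with the vector of its diagonal entries.

## II. System Setup

We use the single-lane network of [1]. Each of $n\ge2$ distributed generation units (DGUs) is an ideal controllable voltage source, connected to a capacitive bus by a resistive-inductive line. The load is a constant current in parallel with a conductance.

The DGUs communicate over a connected undirected graph with Laplacian $\Delta$. A controller is *distributed* if each DGU uses only the bus voltage and the currents and controller states of itself and its neighbors.

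## III. Model, Objectives and Solution Approach

### A. Model

With line currents $I$, source voltages $u$, bus voltage $V$, $R=\operatorname{diag}(R_i)$ and $L=\operatorname{diag}(L_i)$, the model is

$$L\dot I=-RI-\mathbf 1V+u,\qquad C\dot V=\mathbf 1^\top I-I_\ell-YV. \tag{2}$$

**Assumption 1.** The parameters are constant, and the designer knows only that:

1. $R\in\mathcal R$, a nonempty open subset of $(0,\infty)^n$;
2. $L\in\mathcal L$, a nonempty subset of $(0,\infty)^n$;
3. $C$, $Y$ and $I_\ell$ are positive.

We speak of *interval uncertainty* if $\mathcal R=\prod_i(R_i^{\min},R_i^{\max})$ and $\mathcal L=\prod_i(L_i^{\min},L_i^{\max})$. The upper endpoints may be infinite. In [1], $\mathcal R=(0,\infty)^n$ and every $L_i^{\max}$ is finite.

The *parallel inductance* is $L_\parallel=(\sum_i1/L_i)^{-1}$. It satisfies $L_\parallel\le\min_iL_i\le nL_\parallel$.

### B. Objectives

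Fix a setpoint $V^*>0$ and weights $w_i>0$, and put

$$v=V-V^*,\qquad J_0=I_\ell+YV^*,\qquad \sigma_i=\frac{w_i^{-1}}{\sum_jw_j^{-1}},\qquad M=W\Delta W,$$

where $W=\operatorname{diag}(w_i)$. The matrix $M$ is positive semidefinite, and its kernel is spanned by $\sigma$.

**Objective 1 (Voltage regulation).** $V(t)\to V^*$.

**Objective 2 (Current sharing).** $I(t)\to\sigma J_0$.

We allow any controller

$$\dot\xi=F_1(\xi,I,V),\qquad u=F_2(\xi,I,V), \tag{3}$$

of finite order, with $F_1,F_2$ of class $C^1$ on an open set.

**Definition 1.** The controller (3) is:

- a *linear regulator* if $F_1,F_2$ are affine on the whole space and, for every plant in Assumption 1, every closed-loop trajectory is bounded and meets both objectives;
- an *exponential regulator* if, for every such plant, the closed loop has exactly one equilibrium, at which $(I,V)=(\sigma J_0,V^*)$ and the Jacobian is Hurwitz.

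A *regulator* is a controller of either kind. Linear regulators may have conserved quantities, as many consensus controllers do.

### C. Solution Approach

Seen from the bus, the controlled sources have a frequency-dependent apparent inductance. Stability for every capacitance forces it to be nonincreasing along the positive real axis. Integral action forces its value at zero to be independent of $L$. Comparing these facts gives the lower bounds.

The two classes differ because an equilibrium reveals $R$ but not $L$. The linearization of a nonlinear controller can therefore depend on $R$, whereas that of a linear controller cannot.

## IV. Lower Bounds on the Required Line Knowledge

### A. Linearized Closed-loop Dynamics

Fix $R\in\mathcal R$ and $J_0>0$. Consider the plants with

$$L\in\mathcal L,\qquad C>0,\qquad 0<Y<J_0/V^*,\qquad I_\ell=J_0-YV^*. \tag{4}$$

An equilibrium with $V=V^*$ for one of these plants is an equilibrium for all of them. By uniqueness, an exponential regulator has the same linearization throughout (4). For a linear regulator, the linearization is also independent of $R$ and $J_0$.

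In frequency-domain formulas, $I$, $v$ and $e$ denote increments of $I$, $V$ and $u-\mathbf 1V$. The linearized controller is

$$e=-A(s)I-\beta(s)v, \tag{5}$$

where the matrix $A$ and the vector $\beta$ are proper and real rational. Put $b_i=\beta_i(\infty)=1-\partial u_i/\partial V$.

Since $e=(R+sL)I$, the total current is $-\Gamma(s)v/s$, where

$$\Gamma(s)=s\,\mathbf 1^\top\bigl(R+sL+A(s)\bigr)^{-1}\beta(s),\qquad \Gamma(\infty)=\sum_i\frac{b_i}{L_i}. \tag{6}$$

Thus $1/\Gamma$ is the apparent inductance. The transfer function from the load current to $v$ is

$$-\frac{1}{Cs+Y+\Gamma(s)/s}. \tag{7}$$

**Proposition 1.** *Fix $R$, $L$ and any linearized controller with $\Gamma\not\equiv0$. Suppose that, for each $C>0$, there are arbitrarily small $Y>0$ for which the closed loop has no eigenvalue with positive real part. Then $\Gamma$ is finite, positive and nondecreasing on $(0,\infty)$.*

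*Proof.* The rational function $\phi=\Gamma/s^2$ is nonzero and vanishes at infinity, so it is not constant.

Suppose that $\phi(s_0)=-C<0$ with $\operatorname{Re}s_0>0$. The nonconstant function $Cs+\Gamma(s)/s$ then vanishes at $s_0$. By the open mapping theorem, it takes the value $-Y$ in the open right half-plane for every small $Y>0$. Such a point is a pole of (7), hence an eigenvalue, which is a contradiction.

So $\phi$ omits $(-\infty,0)$ on the open right half-plane. Being an open map into the Riemann sphere, it also omits $0$ and $\infty$. Its principal square root $\psi$ therefore maps the open right half-plane into itself, and is positive on the positive axis.

The Schwarz–Pick inequality $|\psi'(s)|\le\operatorname{Re}\psi(s)/\operatorname{Re}s$ gives $(s\psi)'\ge0$ for $s>0$. The claim follows from $\Gamma=(s\psi)^2$. ∎

### B. Consequences of Integral Action

Take a left coprime polynomial factorization $[A\ \ \beta]=P^{-1}[Q\ \ p]$ [17, Ch. 6]. Then $[P\ \ Q\ \ p]$ has rank $n$ at every $s$, and (5) reads

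$$Pe+QI+pv=0. \tag{8}$$

**Proposition 2.** *For a regulator, $P(0)=0$ and the matrix*

$$N(s)=\begin{bmatrix}Q(s)&p(s)\\ \mathbf 1^\top&0\end{bmatrix}$$

*is invertible at $s=0$. There are a rational scalar $g$ and a rational vector $h$, vanishing at $0$ and depending only on the linearized controller, such that $h^\top\beta=1$. Moreover $\Gamma\not\equiv0$ and, with $\lambda=h'(0)$,*

$$\lim_{s\to0}\frac1{\Gamma(s)}=\Lambda:=g'(0)+\sum_i\lambda_i\sigma_iR_i. \tag{9}$$

*Proof.* We first show that

$$P(0)=0,\qquad Q(0)\sigma=0. \tag{10}$$

For a linear regulator, subtract two trajectories with the same initial state and with loads $I_\ell+1$ and $I_\ell$. The difference is a step response, in which $(I,v)\to(\sigma,0)$. By the final value theorem, the transfer function from the load to $(e,I,v)$ tends to $(R\sigma,\sigma,0)$ as $s\downarrow0$. It satisfies (8), so

$$P(0)R\sigma+Q(0)\sigma=0\qquad\text{for all }R\in\mathcal R.$$

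As $\mathcal R$ is open and all $\sigma_i>0$, (10) follows.

For an exponential regulator, regard increments of $R_i$ and $I_\ell$ as inputs of the linearized closed loop. Their transfer functions to $(e,I,v)$ satisfy (8) and are analytic at $0$. By the implicit function theorem, their values at $0$ are the corresponding derivatives of the equilibrium values $(R\sigma J_0,\sigma J_0,V^*)$. The derivative in $R_i$ shows that column $i$ of $P(0)$ vanishes. The derivative in $I_\ell$ then gives $Q(0)\sigma=0$.

By (10), $[Q(0)\ \ p(0)]$ has rank $n$, with kernel spanned by $(\sigma,0)$. Since $\mathbf 1^\top\sigma=1$, the matrix $N(0)$ is invertible.

Write the last row of $N^{-1}$ as $(a^\top,-g)$, so that

$$a^\top Q=g\mathbf 1^\top,\qquad a^\top p=1,$$

and put $h=P^\top a$. Then $h(0)=0$, $g(0)=a(0)^\top Q(0)\sigma=0$ and $h^\top\beta=a^\top p=1$.

Finally, consider the system

$$\bigl(P(R+sL)+Q\bigr)I+pv=0,\qquad \mathbf 1^\top I=1.$$

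Its matrix at $s=0$ is $N(0)$, so its solution is analytic near $0$, with $I(0)=\sigma$. Multiplying the first equation by $a^\top$ gives $-v=g+h^\top(R+sL)I$. Also $1=-\Gamma v/s$. These two identities give $\Gamma\not\equiv0$ and (9). ∎

### C. The Integrated Voltage Error

**Proposition 3.** *For a regulator and every plant in (4), the linearized response to a unit load step satisfies $\int_0^\infty(-v)\,dt=\Lambda$. The number $\Lambda$ is positive and the same throughout (4). The function $\Gamma$ is positive and nondecreasing on $(0,\infty)$, and*

$$\Lambda\,\Gamma(s)\ge1\quad(s>0),\qquad\qquad \Lambda\sum_i\frac{b_i}{L_i}\ge1. \tag{11}$$

*In particular, $\Lambda\ge L_\parallel$ if $u$ has no direct feedthrough from $V$.*

*Proof.* The response $v$ is an exponential polynomial that tends to zero, so it is integrable. By (7) and (9), its Laplace transform $-1/(Cs^2+Ys+\Gamma(s))$ tends to $-\Lambda$ as $s\downarrow0$. Formula (9) does not involve $L$, $C$ or $Y$.

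A regulator has no closed-loop eigenvalue with positive real part, so Proposition 1 applies. Hence $\Lambda\ge1/\Gamma(s)>0$ for $s>0$. Letting $s\to\infty$ and using (6) completes (11). ∎

### D. Necessary Inductance Bounds

**Proposition 4.**

1. *If a regulator exists, then $\sup_{L\in\mathcal L}L_\parallel<\infty$.*
2. *Suppose that $\mathcal L$ contains $\rho L^0$ for some $L^0$ and all large $\rho$. Then no regulator exists, even if Assumption 1 is restricted to one known value of $C$.*

*Proof.* For the first claim, (11) gives $L_\parallel\le\Lambda\max_i|b_i|$. The right side does not depend on $L$.

For the second, note that the proof of Proposition 2 uses only one value of $C$. Set $Y=0$, $L=\rho L^0$ and $x=\rho s^2$. The determinant of the linearized loop equations is

$$\det\begin{bmatrix}PR+Q+x(P/s)L^0&p\\-\mathbf 1^\top&Cs\end{bmatrix}=\sum_{j=0}^nc_j(s)x^j.$$

The $c_j$ are polynomials because $P(0)=0$. We have $c_0(0)=-\det N(0)\ne0$. The leading coefficient $c_n=Cs\det(P/s)\det L^0$ is a nonzero polynomial that vanishes at $0$.

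The product of the roots in $x$ therefore tends to infinity as $s\to0$. By Puiseux's theorem, one root is analytic on a small right half-disc and satisfies $x(s)=a_0s^{-\alpha}(1+o(1))$, with $a_0\ne0$ and $\alpha>0$.

Along a small semicircle in the open right half-plane, the argument of $\rho(s)=x(s)/s^2$ varies by more than $2\pi$. Hence $\rho(s)$ is positive at some point $s$ of the semicircle. This value tends to infinity as the radius shrinks.

For small radii, $P(s)$ is invertible and $s$ is not an eigenvalue of the controller's state matrix. A null vector of the loop equations thus extends to a closed-loop eigenvector. The unstable eigenvalue $s$ persists for small $Y>0$, which is a contradiction. ∎

For linear regulators, the same $g$ and $h$ must serve every $R$. This gives a stronger restriction.

**Proposition 5.** *Under interval uncertainty, a linear regulator can exist only if one of the following holds:*

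- *(a) $L_i^{\max}<\infty$ for every $i$;*
- *(b) $L_i^{\max}<\infty$ and $R_i^{\max}<\infty$ for some $i$.*

*Proof.* Suppose that a linear regulator exists and both conditions fail. Let $\mathcal U=\{i:L_i^{\max}=\infty\}$, and let $\mathcal B$ be its complement. Then $\mathcal U\ne\emptyset$, and $R_i^{\max}=\infty$ for $i\in\mathcal B$.

Fix $x\in(0,\infty)^n$. Set $R_i=\rho/x_i$ for $i\in\mathcal B$ and $L_i=\rho/x_i$ for $i\in\mathcal U$. Keep the other line parameters at fixed admissible values. For large $\rho$ this plant is admissible. Denote its $\Gamma$ and $\Lambda$ by $\Gamma_\rho$ and $\Lambda_\rho$.

Choose an interval $(0,s_1)$ free of poles of $A$ and $\beta$. On it, (6) and (9) give, as $\rho\to\infty$,

$$\rho\,\Gamma_\rho(s)\to\sum_ix_i\gamma_i(s),\qquad \frac{\Lambda_\rho}{\rho}\to\sum_{i\in\mathcal B}\frac{\lambda_i\sigma_i}{x_i}, \tag{12}$$

where $\gamma_i=s\beta_i$ for $i\in\mathcal B$ and $\gamma_i=\beta_i$ for $i\in\mathcal U$.

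By Proposition 3, the first limit is nonnegative and nondecreasing in $s$ for every $x$. Letting $x$ approach a coordinate vector shows the same for each $\gamma_i$. Thus $k_i=\lim_{s\downarrow0}\gamma_i(s)$ is finite and nonnegative. Passing to the limit in $h^\top\beta=1$, with $h(s)=\lambda s+O(s^2)$, gives

$$\sum_{i\in\mathcal B}\lambda_ik_i=1. \tag{13}$$

Now let $\rho\to\infty$ and then $s\downarrow0$ in $\Lambda_\rho\Gamma_\rho(s)\ge1$. By (12),

$$\Bigl(\sum_{i\in\mathcal B}\frac{\lambda_i\sigma_i}{x_i}\Bigr)\Bigl(\sum_ix_ik_i\Bigr)\ge1.$$

Choose $x_i=\sigma_i/(k_i+\varepsilon)$ on $\mathcal B$ and $x_i=\varepsilon$ on $\mathcal U$. By (13), the first factor is $1+O(\varepsilon)$. The second is at most $\sum_{i\in\mathcal B}\sigma_i+O(\varepsilon)$.

Letting $\varepsilon\downarrow0$ yields $\sum_{i\in\mathcal B}\sigma_i\ge1$. This is impossible, since the lines in $\mathcal U$ have positive shares. ∎

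## V. Distributed Control Laws That Match the Lower Bounds

### A. A Bound on Every Inductance

Case (a) is handled by a conventional PI law, close to those of [4]–[6]. We include the proof because it also shows that (11) is sharp.

Given upper bounds $L_i^{\max}$, choose $k,b_i>0$, put $K_i=kL_i^{\max}/b_i$, and let

$$y_i=v+(MI)_i,\qquad \dot\zeta_i=-ky_i,\qquad u_i=V+\zeta_i-K_iI_i-b_iy_i. \tag{14}$$

These $b_i$ agree with those of Section IV.

**Proposition 6.** *The distributed controller (14) is both a linear and an exponential regulator for $R_i>0$ and $0<L_i\le L_i^{\max}$. The constant $1$ in the second inequality of (11) cannot be increased.*

*Proof.* At an equilibrium, $v\mathbf 1+MI=0$. Multiplying by $\sigma^\top$ gives $v=0$. Hence $I=\sigma J_0$ and $\zeta_i=(R_i+K_i)I_i$. This is the unique equilibrium, so zero is not an eigenvalue.

For an eigenvalue $s\ne0$ with $\operatorname{Re}s\ge0$, the eigenvector satisfies $y_i=-X_iI_i$, where

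$$X_i=\frac{L_i}{b_i}s+\Bigl(R_i+K_i-\frac{kL_i}{b_i}\Bigr)\frac{s}{b_is+k},\qquad\operatorname{Re}X_i>0.$$

On the other hand,

$$\operatorname{Re}(I^{\mathsf H}y)=(C\operatorname{Re}s+Y)|v|^2+I^{\mathsf H}MI\ge0.$$

So $I=0$, and then $v=0$ and $\zeta=0$. The closed-loop matrix is therefore Hurwitz.

Integrating $\sigma^\top\dot\zeta=-kv$ over a unit load step gives

$$\Lambda=\sum_i\sigma_i^2\Bigl(\frac{R_i}{k}+\frac{L_i^{\max}}{b_i}\Bigr).$$

Take $b_i$ proportional to $\sigma_iL_i^{\max}$. Then $\Lambda\sum_ib_i/L_i^{\max}\to1$ as $k\to\infty$. ∎

### B. Proposed Control Law With a Single Bound

Choose a spanning tree of the communication graph, rooted at DGU 1. Let $\pi(i)$ and $d_i$ be the parent and depth of $i$. The controller has two gains, $\kappa\ge1$ and $\Omega>0$. All quantities, including time, are normalized, and $f[\cdot]$ denotes the output of a filter $f$.

The tree carries an estimate $\hat J$ of the total current to the root, and carries a common correction back. Each link uses a two-state realization of the strictly proper filter $f(s)=1-s^2/(s+\Omega)^2$:

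$$q_i=f\Bigl[I_i+\sum_{\pi(j)=i}q_j\Bigr],\qquad \nu_i=f[\nu_{\pi(i)}],\qquad i\ne1. \tag{15}$$

The root forms $\hat J=I_1+\sum_{\pi(j)=1}q_j$ and

$$\nu_1=-\frac{10s^3+10s^2+5s+1}{s^3(s+1)(s+5)}[v]-\frac{\kappa s(s+1)^3}{s^3(s+1)(s+5)}[\hat J]. \tag{16}$$

We realize (16) as one five-state system in observer canonical form. Every DGU also computes

$$\dot\chi_i=-\chi_i+I_i-(MI)_i,\qquad z_i=\chi_i-I_i+\nu_i. \tag{17}$$

The *linear version* of the controller applies

$$\dot\zeta_i=z_i,\qquad u_i=V^*+z_i+\zeta_i. \tag{18}$$

The *adaptive version*, defined where all $I_i>0$, applies

$$\dot{\hat r}_i=z_i/I_i,\qquad u_i=V^*+z_i+\hat r_iI_i. \tag{19}$$

Both versions are distributed, because $q_i$ and $\nu_i$ are functions of the controller states of DGU $i$.

### C. Closed-loop System Equilibria Analysis

Let $\mathcal A(R,L,C,Y)$ be the closed-loop matrix of the linear version. In this subsection and the next we allow $R_i=0$.

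**Proposition 7.** *Each version has exactly one equilibrium, and there $(I,V)=(\sigma J_0,V^*)$. For the adaptive version, $\hat r_i=R_i$ at the equilibrium, and the Jacobian is similar to $\mathcal A(0,L,C,Y)$.*

*Proof.* At rest, the first four state equations of (16) determine its state from $\nu_1$, $v$ and $\hat J$. The fifth reads $v=0$. Since $f(0)=1$, all $\nu_i$ equal $\nu_1$.

Either output stage gives $z=0$, so (17) gives $MI=\nu_1\mathbf 1$. Multiplying by $\sigma^\top$ shows that $\nu_1=0$. Together with the bus equation, this gives $I=\sigma J_0$.

The line equations now give $\zeta_i=R_iI_i$ or $\hat r_i=R_i$, respectively. All remaining states are determined, and these values do form an equilibrium.

For (19), put $\zeta_i=\sigma_iJ_0(\hat r_i-R_i)$. To first order, $\dot\zeta_i=z_i$ and $u_i-R_iI_i=V^*+z_i+\zeta_i$. This is (18) acting on a line without resistance. ∎

### D. Closed-loop System Stability Analysis

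**Proposition 8.** *For every $\mu>0$ there are gains $\kappa$ and $\Omega$, depending only on $\mu$, $M$ and the tree, with the following property. The matrix $\mathcal A(R,L,C,Y)$ is Hurwitz whenever all $R_j\ge0$, all $L_j>0$, $C,Y>0$, and at least one line satisfies $R_i\le\mu$ and $L_i\le\mu$.*

*Proof.* By Proposition 7, zero is not an eigenvalue. Suppose that $s\ne0$ is an eigenvalue with $\operatorname{Re}s\ge0$, and put $t=|s|$.

The controller is a cascade of blocks with eigenvalues in $\{0,-1,-5,-\Omega\}$. The eigenvector is therefore determined by its components $(I,v)\ne0$. The bus equation gives

$$J:=\mathbf 1^\top I=(Cs+Y)v,\qquad\text{hence}\qquad\operatorname{Re}(\bar Jv)\ge0. \tag{20}$$

In particular $I\ne0$. We normalize $\|I\|=1$, so that $|J|\le\sqrt n$.

Define

$$S=\frac{s^4(s+5)}{(s+1)^5},\qquad G=\frac{\kappa s}{(s+1)^2},\qquad \delta_i=f(s)^{d_i}-1,$$

and put $\nu=(1+1/s)\nu_1$ and $m=\nu-v$. By (15), $\hat J=J+\delta^\top I$. By (15), (17) and (18), the increment of $u$ is $-I-MI/s+\nu(\mathbf 1+\delta)$. The line equations become

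$$(sL+R+\mathbb I+M/s)I=m\mathbf 1+\nu\delta. \tag{21}$$

Equation (16) is $S\nu=-(1-S)v-G\hat J$. Equivalently,

$$v=-Sm-G\hat J,\qquad \nu=(1-S)m-G\hat J. \tag{22}$$

Below, $c$ denotes positive constants that depend only on $\mu$, $M$ and the tree. In the closed right half-plane,

$$|S|\le5t^4,\qquad |1-S|\le\frac{26}{1+t^2},\qquad |G|\le\frac{\kappa t}{1+t^2},\qquad \operatorname{Re}G\ge\frac{2\kappa t^2}{(1+t)^4}.$$

The last inequality follows from $\operatorname{Re}(\kappa/G)=\operatorname{Re}(s+2+1/s)\ge2$. Since $|1-f|\le\min(1,t^2/\Omega^2)$, we also have

$$\|\delta\|\le c\min(1,t^2/\Omega^2)\le ct/\Omega.$$

*Step 1: bounds on $m$ and $J$.* The row of (21) with $R_i,L_i\le\mu$ gives

$$|m|\le c\,\frac{1+t^2}{t}+\|\delta\|\,|\nu|.$$

Substituting this in the second equation of (22) yields

$$|\nu|\le \frac{c\kappa}{t}+\frac c\Omega|\nu|.$$

If $\Omega/\kappa$ is large enough, then $\|\delta\|\,|\nu|\le c\kappa/\Omega\le1/8$. Consequently

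$$|m|\le c_1\frac{1+t^2}{t}, \tag{23}$$

where $c_1$ does not depend on $\kappa$ or $\Omega$.

Multiply (21) by $I^{\mathsf H}$. The real part of the left side is at least $1$. Together with (23), this gives

$$\operatorname{Re}(\bar Jm)\ge\frac78,\qquad |J|\ge\frac{7t}{8c_1(1+t^2)}. \tag{24}$$

Finally, (20) and the first equation of (22) give

$$\operatorname{Re}(S\bar Jm)+|J|^2\operatorname{Re}G\le|G|\,\|\delta\|\,|J|. \tag{25}$$

*Step 2: large $t$.* Put $t_0=208\sqrt n\,c_1$. For $t\ge t_0$, (23) gives $|(1-S)\bar Jm|\le1/8$. By (24), the left side of (25) is then at least $3/4$. The right side is at most $c\kappa/\Omega$. This is impossible when $\Omega/\kappa$ is large.

*Step 3: small $t$.* For $t\le t_0$, (23) and (24) give $|m|\le c/t$ and $1/|J|\le c/t$. Dividing (25) by $t^2|J|^2$, we obtain

$$\frac{2\kappa}{(1+t_0)^4}\le\frac{|S|\,|m|+|G|\,\|\delta\|}{t^2|J|}\le c+\frac{c\kappa}{\Omega^2}.$$

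Neither $c$ nor $t_0$ depends on the gains. Choose $\kappa$ large, and then $\Omega$ large. This inequality then fails, and the requirements of Steps 1 and 2 are met. No such eigenvalue exists. ∎

### E. Necessary and Sufficient Conditions

**Proposition 9.** *Let Assumption 1 hold.*

1. *Under interval uncertainty, a linear regulator exists if and only if every $L_i^{\max}$ is finite, or $L_i^{\max}$ and $R_i^{\max}$ are both finite for some $i$. It can then be chosen distributed, with a globally exponentially stable equilibrium.*
2. *An exponential regulator exists if and only if $\sup_{L\in\mathcal L}L_\parallel<\infty$. It can then be chosen distributed and valid for all $R\in(0,\infty)^n$, with resistance estimates that converge locally exponentially to $R$.*

*Proof.* Necessity follows from Propositions 5 and 4, respectively.

For sufficiency in the first claim, use Proposition 6 in case (a). In case (b), use the linear version with $\mu=\max(R_i^{\max},L_i^{\max})$, and apply Propositions 7 and 8.

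For the second claim, use the adaptive version with $\mu=n\sup_{L\in\mathcal L}L_\parallel$. Every $L\in\mathcal L$ has an entry at most $\mu$. By Proposition 8, $\mathcal A(0,L,C,Y)$ is Hurwitz, and Proposition 7 completes the proof. ∎

## VI. Examples

### A. The Gain Condition of Syed et al.

The controller of [1] has a continuum of equilibria, parametrized in part by its inductance compensation states $\eta_i$. It is therefore outside Definition 1, but Proposition 1 applies at each equilibrium separately.

Take identical lines, weights and gains, write $T=T_{\varphi,i}$, and consider an equilibrium with all $\eta_i=\eta$. By symmetry, the consensus terms vanish in the response to $v$. In the gain notation of [1], linearization gives

$$\Gamma(s)=\frac nT\,\frac{(T+\eta)s+k(s)}{L_1s+k(s)},\qquad k(s)=K_z+\frac{(J_0/n)^2}{T_{\hat r}\,s}.$$

Thus $\Gamma(0)=n/T$ and $\Gamma(\infty)=n(T+\eta)/(TL_1)$. The second inequality of (11) is $\Gamma(\infty)\ge\Gamma(0)$, which here reads $T\ge L_1-\eta$.

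If $T<L_1^{\max}-L_1^{\min}$, this fails for some $L_1$ and $\eta$ in the prescribed interval. By Proposition 1, that equilibrium is unstable for some $C$ and all small $Y$. So the constant in (1) cannot be reduced if every equilibrium with $\eta$ in the interval is to be stable for all admissible plants.

### B. Knowledge of the Load

The lower bounds depend on the load being unknown. A known bound on $C/Y^2$ removes the need for any line data.

To see this, use (14) with $b_i=0$ and $K_i=K>nkC/Y^2$. The equilibrium is unique as before. An eigenvector for $s\ne0$ with $\operatorname{Re}s\ge0$ has $I\ne0$ and satisfies

$$I^{\mathsf H}\Bigl(sL+R+K\mathbb I+\frac ksM\Bigr)I+\frac{k|\mathbf 1^\top I|^2}{s(Cs+Y)}=0.$$

Since

$$\frac1{s(Cs+Y)}=\frac1{Ys}-\frac{C}{Y(Cs+Y)},$$

the real part of the left side is at least $(K-nkC/Y^2)\|I\|^2>0$. Hence the closed loop is Hurwitz for all $R$ and $L$.

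### C. Convergence Without an Exponential Rate

The Hurwitz condition in Definition 1 cannot be weakened to local asymptotic stability. Consider the centralized law

$$u=V^*\mathbf 1+\zeta,\qquad \dot\zeta=-\|y\|^2y,\qquad y=v\mathbf 1+MI.$$

It has a unique equilibrium, which meets both objectives. The plant (2) is Hurwitz, and its static gain from $\zeta$ to $y$ is

$$D=(M+\mathbf 1\mathbf 1^\top/Y)(R+\mathbf 1\mathbf 1^\top/Y)^{-1}.$$

This is a product of positive definite matrices, so its eigenvalues are positive.

On a center manifold, the deviation $\tilde\zeta$ obeys

$$\dot{\tilde\zeta}=-\|D\tilde\zeta\|^2D\tilde\zeta+O(\|\tilde\zeta\|^4).$$

A quadratic Lyapunov function for $-D$ shows that this reduced system is asymptotically stable. By the reduction principle [9, Sec. 8.1], the full equilibrium is locally asymptotically stable for every plant.

## VII. Conclusions

For the single-bus model with unknown capacitance and load, we determined the line knowledge needed by linear controllers under interval uncertainty, and by $C^1$ controllers with a unique, locally exponentially stable equilibrium. With unrestricted resistances, the first class needs an upper bound on every inductance. The second needs only a bound on the parallel inductance, and a distributed controller with resistance estimation attains this.

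The adaptive construction is local and assumes positive currents. The proof of Proposition 8 gives conservative gains, and the controllers have not been tested experimentally. Open questions include a global version of (19) and the linear classification when the capacitance is known.

## References

[1] W. H. Syed, J. E. Machado, H. Würfel, E. Hanli and J. Schiffer, "Distributed adaptive control for DC power distribution in hybrid-electric aircraft: Design and experimental validation," arXiv:2603.17518, 2026.

[2] W. H. Syed, J. E. Machado and J. Schiffer, "Distributed adaptive control for a DC power distribution system of a series-hybrid-electric propulsion system of a commuter aircraft," *Proc. American Control Conf.*, pp. 2598–2603, 2024.

[3] S. Trip, M. Cucuzzella, X. Cheng and J. Scherpen, "Distributed averaging control for voltage regulation and current sharing in DC microgrids," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 174–179, 2019.

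[4] P. Nahata and G. Ferrari-Trecate, "On existence of equilibria, voltage balancing, and current sharing in consensus-based DC microgrids," *Proc. European Control Conf.*, pp. 1216–1223, 2020.

[5] M. S. Sadabadi, "A distributed control strategy for parallel DC-DC converters," *IEEE Control Syst. Lett.*, vol. 5, no. 4, pp. 1231–1236, 2021.

[6] J. Kreiss, J.-F. Trégouët, D. Eberard, R. Delpoux, J.-Y. Gauthier and X. Lin-Shi, "Hamiltonian point of view on parallel interconnection of buck converters," *IEEE Trans. Control Syst. Technol.*, vol. 29, no. 1, pp. 43–52, 2021.

[7] J. E. Machado, G. Rinaldi, M. Cucuzzella, P. P. Menon, J. M. A. Scherpen and A. Ferrara, "Online parameters estimation schemes to enhance control performance in DC microgrids," *Eur. J. Control*, art. 100860, 2023.

[8] S. Bahrami, "A nonlinear controller for parallel DC-DC converters with ZIP load and constrained output voltage," arXiv:2409.03907, 2024.

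[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, no. 5, pp. 457–465, 1976.

[11] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, no. 1, pp. 1–16, 1980.

[12] J. E. Colgate and N. Hogan, "An analysis of contact instability in terms of passive physical equivalents," *Proc. IEEE Int. Conf. Robotics and Automation*, pp. 404–409, 1989.

[13] W. S. Newman, "Stability and performance limits of interaction controllers," *ASME J. Dyn. Syst. Meas. Control*, vol. 114, no. 4, pp. 563–570, 1992.

[14] C. I. Byrnes, U. Helmke and A. S. Morse, "Necessary conditions in adaptive control," in *Modelling, Identification and Robust Control*. North-Holland, 1986.

[15] K. Ohnishi, M. Shibata and T. Murakami, "Motion control for advanced mechatronics," *IEEE/ASME Trans. Mechatronics*, vol. 1, no. 1, pp. 56–67, 1996.

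[16] I. Kaminer, A. M. Pascoal, P. P. Khargonekar and E. E. Coleman, "A velocity algorithm for the implementation of gain-scheduled controllers," *Automatica*, vol. 31, no. 8, pp. 1185–1191, 1995.

[17] T. Kailath, *Linear Systems*. Prentice Hall, 1980.
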